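# The augmentation technique for optimal control problems with spatially heterogeneous dynamics is locally exact away from critical refraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen, Bouali and Bourdin have shown that the augmentation technique of Dmitruk and Kaganovich can destroy local optimality when the dynamics switches across interfaces in the state space. We ask what makes it fail. Consider a compact control set and an optimal trajectory with finitely many transverse crossings. To each multiplier of the hybrid maximum principle we attach a *margin*, the least normal velocity produced at a crossing point by a control that maximizes the Hamiltonian. If all margins are positive, the augmented solution is an $\mathrm L^1$–local solution in the classical sense, without any normality, convexity or second-order assumption. If all multipliers are normal and one margin is nonnegative, any loss of optimality is negligible at second order. Conversely, for $\mathrm C^2$ data, a fixed initial state, a free final state and distinct crossing points, a negative margin always leads to failure once a suitable nonnegative running cost, vanishing along the solution, is added. A polynomial example with zero margin shows that failure can persist under every locally Lipschitz redefinition of the subdynamics outside their regions.

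**Key words.** Optimal control, heterogeneous dynamics, augmentation technique, local optimality.

**MSC codes.** 34A38, 49K15, 49K40.

## 1. Introduction

**1.1. General context.** In a control system with spatially heterogeneous dynamics, the state space is divided into regions, each carrying its own differential equation. The first-order optimality conditions form a *Hybrid Maximum Principle* (in short, HMP), whose costate is refracted at the interfaces [1, 2]. Nonsmooth interfaces are treated in [4], and nontransverse crossings in the time crisis problem in [5].

Dmitruk and Kaganovich [7] reduce a hybrid problem to a classical one by rescaling all arcs of a trajectory to $[0,1]$ and stacking them into one augmented state. We call this reduction *exact* at a hybrid solution if the augmented solution is an $\mathrm L^1$–local solution to the augmented problem. In that case the whole classical theory of local solutions applies to it, and not only the Pontryagin Maximum Principle (in short, PMP).

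**1.2. The known limits of the reduction.** The technique was applied to spatially heterogeneous dynamics in [1]. However, the augmented problem forgets that each arc must stay in its region, and Bayen, Bouali and Bourdin [2] gave an example in which the reduction is not exact although the crossing is transverse. They recovered the HMP through the weaker notion of $\mathrm L^1_\square$–local solution, by freezing the control near the crossings.

To our knowledge, the only general sufficient condition for exactness is the *strong transverse condition* of [2, Remark 3.4] and [3]. It asks that *every* control value push the state through the interface in the same direction. It therefore excludes any system that can stop or turn back there.

The example of [2] also leaves a doubt. The augmented problem involves the values of each subdynamics outside its own region, which play no role in the hybrid problem. In that example, a different choice of these values makes the reduction exact (see Section 3.5). This leads to our question: *is there an intrinsic obstruction to exactness, and can it be read from the HMP?*

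**1.3. Framework and contributions of the present work.** We keep the framework of [2], with a compact control set. The *margin* of a multiplier tests transversality only on the controls that maximize the Hamiltonian at the crossing points. It is nonpositive exactly when the costate is at the threshold of total reflection (Remark 3.1). We prove the following.

- If every multiplier has a positive margin, the reduction is exact (Theorem 3.1). In particular it is exact for normal control-affine problems with a convex control set and a running cost strictly convex in the control (Corollary 3.1).
- If all multipliers are normal and one has a nonnegative margin, the reduction is exact up to second order. If moreover the control has one-sided limits at the crossings, both problems have the same quadratic growth constant (Theorem 3.2).
- For $\mathrm C^2$ problems with fixed initial state, free final state and distinct crossing points, a negative margin is an obstruction. One can add a running cost that preserves optimality and the costate, and for which no $\mathrm C^1$ extension of the subdynamics gives exactness (Theorem 3.3). For controls of bounded variation, this yields a necessary and sufficient condition (Corollary 3.2).

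The idea that a gap between a problem and an enlargement of it forces a degenerate multiplier goes back to Warga [15]; see also [11]. In those works the degeneracy is abnormality, whereas our counterexamples are normal. Our proofs use Ekeland's principle [8], once in the manner of Ioffe [10]. The proof of Theorem 3.2 also uses a rearrangement of the control, in the spirit of the constructions of neighboring feasible trajectories under state constraints [6, 13].

**1.4. Organization of the paper.** Section 2 sets up the two problems and gives two lemmas on multipliers. Section 3 contains the main results, comments and a counterexample. Theorems 3.1, 3.2 and 3.3 are proved in Appendices A, B and C.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms and $\mathrm N_{\mathrm K}[z]$ for the normal cone to a closed convex set $\mathrm K$ at $z$.

**2.1. The hybrid problem.** Let $\mathbb R^n=\cup_j\overline{X_j}$, where the regions $X_j$ are open and disjoint. We consider

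$$
\text{(HP)}\qquad
\begin{array}{ll}
\text{minimize}&\phi(x(0),x(T)),\\
\text{subject to}&\dot x(t)=h_j(x(t),u(t))\quad\text{when }x(t)\in X_j,\\
&g(x(0),x(T))\in\mathrm S,\qquad u(t)\in\mathrm U\ \text{ a.e.}
\end{array}
$$

Here $\phi$, $g$ and $h_j:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are of class $\mathrm C^1$, the set $\mathrm S\subset\mathbb R^\ell$ is closed and convex, and $\mathrm U\subset\mathbb R^m$ is compact.

As in [2], a trajectory comes with times $0=\tau_0<\dots<\tau_N=T$ and regions $E_1,\dots,E_N$, consecutive ones being distinct, such that $x(t)\in E_k$ on $(\tau_{k-1},\tau_k)$, $x(0)\in E_1$ and $x(T)\in E_N$. The subdynamics of $E_k$ is denoted by $f_k$.

An *extension* of the subdynamics is a family of functions on $\mathbb R^n\times\mathbb R^m$ that agree with the $h_j$ on $X_j\times\mathrm U$. All extensions define the same Problem (HP). *Adding a running cost* $(L_j)$, of class $\mathrm C^1$, means appending a coordinate with $\dot x_{n+1}=L_j(x,u)$ in $X_j$ and $x_{n+1}(0)=0$, and adding $x_{n+1}(T)$ to the cost.

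Throughout the paper, $(x^*,u^*)$ is a global solution to (HP) with times $\tau_k^*$ and $N\ge2$ arcs. We set $\theta_k^*:=\tau_k^*-\tau_{k-1}^*$ and

$$y_k^*(s):=x^*(\tau_{k-1}^*+\theta_k^*s),\qquad v_k^*(s):=u^*(\tau_{k-1}^*+\theta_k^*s),\qquad s\in[0,1].$$

An *end* is a pair $e=(k,\iota)\in\{1,\dots,N\}\times\{0,1\}$ other than $(1,0)$ and $(N,1)$, so each crossing has two ends. We write $z_e:=y_k^*(\iota)$ and $W_e(\delta):=\{s\in[0,1]:|s-\iota|\le\delta\}$.

We always assume that $(x^*,u^*)$ is *regular* in the sense of [2], which means the following.

(i) Near each crossing point $x^*(\tau_k^*)$, one has $E_k=\{F_k<0\}$ and $E_{k+1}=\{F_k>0\}$ for a $\mathrm C^1$ function $F_k$.

(ii) For an end $e=(k,\iota)$, set $F_e:=F_{k-1+\iota}$ and $\nu_e(\omega):=\langle\nabla F_e(z_e),f_k(z_e,\omega)\rangle$. There exist $\beta>0$ and $0<\delta_0<1/2$ such that, for every end,

$$\nu_e(v_k^*(s))\ge2\beta\quad\text{for a.e. }s\in W_e(\delta_0).\tag{TC}$$

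With $\pi_e:=(-1)^\iota F_e$, we have $E_k=\{\pi_e>0\}$ near $z_e$.

**2.2. The augmented problem.** A *process* is a triplet $w=(y,v,\theta)$, where $\theta\in\mathbb R_+^N$, $v:[0,1]\to\mathrm U^N$ is measurable and $\dot y_k=\theta_kf_k(y_k,v_k)$ on $[0,1]$. The augmented problem of [2], with durations as parameters, is

$$\text{(CP)}\qquad\text{minimize }\ \Phi(w):=\phi(y_1(0),y_N(1))\quad\text{subject to }\ G(w)\in\Sigma:=\mathrm S\times\{0\},$$

where

$$G(w):=\Big(g(y_1(0),y_N(1)),\ \big(y_{k+1}(0)-y_k(1)\big)_{k<N},\ \big(F_k(y_k(1))\big)_{k<N},\ \textstyle\sum_k\theta_k-T\Big).$$

Gradients of $\Phi$ and $G$ are taken with respect to $(y(0),y(1),\theta)$. A process is *admissible* if $G(w)\in\Sigma$. It is *$a$-admissible*, for $a\in\mathbb R^\ell$, if $G(w)\in\Sigma_a:=(\mathrm S+a)\times\{0\}$. We use the distance

$$\mathrm d(w,w'):=|y(0)-y'(0)|+|\theta-\theta'|+\sum_k\|v_k-v_k'\|_{\mathrm L^1}.$$

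All processes below lie in a small closed ball centered at $w^*:=(y^*,v^*,\theta^*)$, on which $\theta_k\ge\theta_k^*/2$. By Gronwall's lemma, all nearby data $(y(0),v,\theta)$ generate a process, the ball is complete, and $\|y-y'\|_{\mathrm C}\le C\,\mathrm d(w,w')$ on it. Hence $w^*$ is an $\mathrm L^1$–local solution to (CP) in the sense of [2] if and only if it is a local minimizer for $\mathrm d$.

**Definition 2.1.** *A process is* faithful *if $y_k(s)\in E_k$ whenever $(k,s)$ is not an end.*

Concatenating the arcs of a faithful admissible process gives an admissible pair for (HP). Therefore

$$\Phi(w)\ge\Phi(w^*)\quad\text{for every faithful admissible process }w.\tag{2.1}$$

**2.3. Multipliers.** We write the conditions of the HMP in the rescaled time.

**Definition 2.2.** *A* multiplier *is a triplet $(q,p^0,\xi)$, with $q\in\mathrm{AC}([0,1],\mathbb R^{nN})$, $p^0\ge0$, $\xi\in\mathrm N_{\mathrm S}[g(x^*(0),x^*(T))]$ and $(p^0,\xi)\neq0$, such that, for some reals $\sigma_k$ and $c$:*

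- (M1) $-\dot q_k=\theta_k^*\nabla_xf_k(y_k^*,v_k^*)^\top q_k$ *a.e., for all $k$;*
- (M2) $(q_1(0),-q_N(1))=p^0\nabla\phi(x^*(0),x^*(T))+\nabla g(x^*(0),x^*(T))\xi$;
- (M3) $q_{k+1}(0)-q_k(1)=\sigma_k\nabla F_k(x^*(\tau_k^*))$ *for all $k<N$;*
- (M4) $\langle q_k,f_k(y_k^*,v_k^*)\rangle=\max_{\omega\in\mathrm U}\langle q_k,f_k(y_k^*,\omega)\rangle=c$ *a.e., for all $k$.*

*It is* normal *if $p^0>0$.*

We often refer to a multiplier by its costate $q$. By continuity, the maximum in (M4) equals $c$ for every $s\in[0,1]$.

For each $k$ and $\iota\in\{0,1\}$, fix an essential cluster value $\omega^*_{(k,\iota)}\in\mathrm U$ of $v_k^*(s)$ as $s\to\iota$. For every multiplier and every end $e=(k,\iota)$,

$$\langle q_k(\iota),f_k(z_e,\omega_e^*)\rangle=c\qquad\text{and}\qquad\nu_e(\omega_e^*)\ge2\beta.\tag{2.2}$$

The equality also holds at $(N,1)$. Suppose that (M1), (M3) and (M4) hold and that some $q_k$ vanishes. Then $c=0$. Pairing (M3) with the velocity given by (2.2) on an adjacent arc shows that the corresponding jump is zero. By induction,

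$$q_k=0\ \text{ for one }k\quad\Longrightarrow\quad q=0,\quad\sigma=0,\quad c=0.\tag{2.3}$$

**2.4. Two lemmas on approximate multipliers.** We use Ekeland's principle [8] in the following form. If $J\ge0$ is lower semicontinuous on a complete metric space, then for every $w$ and every $\varepsilon>0$ there is a point $\bar w$ that minimizes $J+\varepsilon\,\mathrm d(\cdot,\bar w)$ and satisfies $\mathrm d(\bar w,w)\le J(w)/\varepsilon$. We also set

$$\mathcal T(w,q):=\Big(q(0),\ -q(1),\ \Big(\int_0^1\langle q_k,f_k(y_k,v_k)\rangle\,ds\Big)_k\Big).$$

**Lemma 2.1.** *Let $\bar w$ be a process near $w^*$, $A\subset[0,1]$ an interval, $\varepsilon\ge0$, $\mathrm K$ a closed convex set, and $b_k:[0,1]\times\mathrm U\to[0,1]$ Borel functions. Let $\psi$ and $\Gamma$ be functions of $(y(0),y(1),\theta)$, of class $\mathrm C^1$ near $\bar w$. Assume that $\bar w$ locally minimizes*

$$\psi(w)+\sum_k\int_0^1b_k(s,v_k(s))\,ds+\varepsilon\,\mathrm d(w,\bar w)$$

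*among the processes with $\Gamma(w)\in\mathrm K$ and $v=\bar v$ outside $A$. Then there exist $\lambda\ge0$ and $\zeta\in\mathrm N_{\mathrm K}[\Gamma(\bar w)]$ with $\lambda+|\zeta|=1$, and a solution $q$ to the adjoint equation along $\bar w$, such that*

$$|\mathcal T(\bar w,q)-\lambda\nabla\psi(\bar w)-\nabla\Gamma(\bar w)\zeta|\le2\varepsilon$$

*and, for a.e. $s\in A$, all $k$ and all $\omega\in\mathrm U$,*

$$\bar\theta_k\langle q_k,f_k(\bar y_k,\omega)-f_k(\bar y_k,\bar v_k)\rangle\le\lambda\big(b_k(s,\omega)-b_k(s,\bar v_k)\big)+\varepsilon\operatorname{diam}\mathrm U.\tag{2.4}$$

*Proof.* If $\nabla\Gamma(\bar w)\zeta=0$ for a unit vector $\zeta\in\mathrm N_{\mathrm K}[\Gamma(\bar w)]$, take $\lambda=0$ and $q=0$. Otherwise the limiting normal cone to $\Gamma^{-1}(\mathrm K)$ is $\nabla\Gamma(\bar w)\mathrm N_{\mathrm K}[\Gamma(\bar w)]$, by [12, Theorem 6.14].

Treat $\theta$, $\sum_k\int b_k$ and $\sum_k\int|v_k-\bar v_k|$ as additional states. Then $\bar w$ is a local minimizer for the uniform norm on the states. We apply the PMP of [14, Theorem 6.2.1], which allows a locally Lipschitz endpoint cost, a closed endpoint set, time-dependent control sets and dynamics measurable in $(s,v)$. Its adjoint, transversality and maximization conditions are the stated ones. Finally $(\lambda,\zeta)\ne0$, since otherwise the costate and the cost multiplier would both vanish. □

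**Lemma 2.2.** *Let $w^i\to w^*$ and let $q^i$ solve the adjoint equation along $w^i$. Assume that*

$$\mathcal T(w^i,q^i)\to p^0\nabla\Phi(w^*)+\nabla G(w^*)\Xi,\qquad p^0\ge0,\quad\Xi=(\xi,\xi',\sigma,c)\in\mathrm N_\Sigma[G(w^*)].$$

*Assume also that the left side of (2.4), written for $(w^i,q^i)$, is at most $\operatorname{diam}(\mathrm U)/i$ a.e. on $[1/i,1-1/i]$. Then $q^i$ converges uniformly to some $q$. If $(p^0,\Xi)=0$, then $q=0$. Otherwise $(q,p^0,\xi)$ is a multiplier.*

*Proof.* The values $q^i(1)$ converge, and the coefficients of the adjoint equations converge in $\mathrm L^1$. Hence $q^i$ converges uniformly to a solution $q$ of (M1), which is zero if $(p^0,\Xi)=0$. The limit of $\mathcal T$ gives (M2), (M3), $\xi_k'=q_{k+1}(0)$ and $\int_0^1\langle q_k,f_k(y_k^*,v_k^*)\rangle\,ds=c$.

Along a subsequence $v^i\to v^*$ a.e., which gives the first equality in (M4). The maximum $m_k(s)$ in (M4) is Lipschitz. For a.e. $s$, the function $r\mapsto m_k(r)-\langle q_k(r),f_k(y_k^*(r),v_k^*(s))\rangle$ is minimal at $r=s$, and differentiating gives $\dot m_k(s)=0$. Thus (M4) holds. Finally, if $(p^0,\xi)=0$, then $q_N=0$, and (2.3) yields $\Xi=0$. □

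## 3. Exactness of the reduction

### 3.1. The margin of a multiplier

**Definition 3.1.** *For a multiplier $q$ and an end $e=(k,\iota)$, let*

$$\mathrm U_e(q):=\{\omega\in\mathrm U:\ \langle q_k(\iota),f_k(z_e,\omega)\rangle=c\}$$

*be the set of maximizing controls. The* margin *of $q$ is*

$$\kappa(q):=\min_e\ \min_{\omega\in\mathrm U_e(q)}\nu_e(\omega).$$

*The multiplier is* critical *if $\kappa(q)\le0$.*

*Remark 3.1.* (i) Multipliers and margins do not depend on the $\mathrm C^1$ extension of the subdynamics.

(ii) Let $H_k(z,p):=\max_{\omega\in\mathrm U}\langle p,f_k(z,\omega)\rangle$. The subdifferential at $0$ of the convex function $\sigma\mapsto H_k(z_e,q_k(\iota)+\sigma\nabla F_e(z_e))$ is the convex hull of $\nu_e(\mathrm U_e(q))$. By (2.2) it contains a positive number. Hence $q$ is critical if and only if, at some end,

$$c=\inf_{\sigma\in\mathbb R}H_k\big(z_e,q_k(\iota)+\sigma\nabla F_e(z_e)\big).$$

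Below this level, the refraction equation $H_k=c$ has no solution with the prescribed tangential costate. In optics it corresponds to the critical angle. Up to sign conventions, the larger of the two levels at a crossing is the flux limiter $A_0$ of Imbert and Monneau [9, (1.7)].

(iii) When the convex hull of the velocity set has a flat face, the costate can be critical although the trajectory crosses transversally. This is why (TC) does not rule out criticality.

### 3.2. Positive margins

Our main result is the following.

**Theorem 3.1.** *If no multiplier is critical, then $w^*$ is an $\mathrm L^1$–local solution to* (CP).

*More precisely, there exist $M,\rho>0$ with the following property. If $|a|\le\rho$ and $w$ is an $a$-admissible process with $\mathrm d(w,w^*)\le\rho$, then there is a faithful $a$-admissible process $\bar w$ such that*

$$\Phi(\bar w)\le\Phi(w)\qquad\text{and}\qquad\mathrm d(\bar w,w^*)\le M\,\mathrm d(w,w^*).$$

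*Proof.* See Appendix A. We turn the cost into a constraint, and minimize instead the time during which nontransverse controls are used near the ends. If this time cannot be brought to zero, a critical multiplier appears. □

**Corollary 3.1.** *The conclusions of Theorem 3.1 hold in each of the following cases.*

*(i) $\nu_e>0$ on $\mathrm U$ at every end.*

*(ii) The velocity set $f_k(z_e,\mathrm U)$ is a strictly convex body at every end, and no multiplier has $q=0$.*

*(iii) The set $\mathrm U$ is convex, the problem is obtained by adding a running cost strictly convex in $u$ to subdynamics affine in $u$, and all its multipliers are normal.*

*Proof.* Case (i) is immediate. In case (ii), (2.3) gives $q_k(\iota)\neq0$, so the maximizing velocity is unique. In case (iii), the last component of each $q_k$ equals $-p^0<0$, so the maximizing control is unique. In both cases (2.2) gives $\kappa(q)\ge2\beta$. □

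*Remark 3.2.* (i) Case (i) is the strong transverse condition of [2, 3]. Cases (ii) and (iii) allow the system to turn back at the interfaces.

(ii) For compact $\mathrm U$, Theorem 3.1 contains the HMP of [2]. Indeed, if no multiplier existed, the theorem would apply, and Lemmas 2.1 and 2.2, with $\psi=\Phi$, $\Gamma=G$, $b=0$ and $\varepsilon=0$, would produce one.

(iii) Let $V_r(a)$ be the infimum of $\Phi$ over the $a$-admissible processes within distance $r$ of $w^*$, and let $V_r^{\rm hyb}(a)$ be the infimum over the faithful ones. Theorem 3.1 gives $V^{\rm hyb}_{Mr}(a)\le V_r(a)\le V_r^{\rm hyb}(a)$ for small $r$ and $a$. Thus it also compares the local value functions of the two problems.

### 3.3. Nonnegative margins

Define the quadratic growth constant

$$Q_{\rm aug}:=\liminf_{w\to w^*}\frac{\Phi(w)-\Phi(w^*)}{\mathrm d(w,w^*)^2},$$

where $w\neq w^*$ ranges over the admissible processes. Define $Q_{\rm hyb}$ in the same way with faithful admissible processes, the infimum of the empty set being $+\infty$. Clearly $Q_{\rm aug}\le Q_{\rm hyb}$, and $Q_{\rm hyb}\ge0$ by (2.1). Exactness implies $Q_{\rm aug}\ge0$ and follows from $Q_{\rm aug}>0$.

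**Theorem 3.2.** *Assume that all multipliers are normal. Then $Q_{\rm aug}>-\infty$. If in addition some multiplier satisfies $\kappa(q)\ge0$, then:*

*(i) $Q_{\rm aug}\ge0$;*

*(ii) $Q_{\rm aug}=Q_{\rm hyb}$, provided that $u^*$ has one-sided limits at the crossing times.*

*Proof.* See Appendix B. □

### 3.4. Negative margins

For the converse we make the following assumption.

> **(H)** The initial state is fixed and the final state is free, that is, $g(x^0,x^1)=x^0$ and $\mathrm S$ is a point. The functions $\phi$, $h_j$ and $F_k$ are of class $\mathrm C^2$. The crossing points are pairwise distinct.

With these endpoint conditions, $p^0$ determines $q_N$ and $c$. Then (M3) and (2.2) determine $q_{N-1},\dots,q_1$, and (M2) determines $\xi$, all linearly in $p^0$. So the multiplier is normal and unique up to scaling. We take $p^0=1$ and denote its margin by $\kappa$.

**Definition 3.2.** *A running cost $(L_j)$ is* idle *if $L_j\ge0$ on $X_j\times\mathrm U$ for all $j$, and if it vanishes a.e. along $(x^*,u^*)$.*

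After adding an idle cost, $(x^*,u^*)$ is still a regular global solution. Since $\nabla_xL_j=0$ along it, the new costate is $(q_k,-1)_k$. The sets of maximizing controls can only shrink, so the margin does not decrease. On admissible processes, the new coordinate replaces $\mathrm d$ by an equivalent distance, so the property $Q_{\rm hyb}>0$ is preserved. We keep the notation $w^*$ for the new augmented process.

**Theorem 3.3.** *Assume* (H) *and $\kappa<0$. Then there is an idle cost such that, after adding it, $w^*$ is not an $\mathrm L^1$–local solution to* (CP) *for any $\mathrm C^1$ extension of the resulting subdynamics. If $u^*$ has bounded variation, then moreover $Q_{\rm aug}<0$ for each such extension.*

*Proof.* See Appendix C. □

Theorems 3.2 and 3.3, with the observations following Definition 3.2, give a characterization.

**Corollary 3.2.** *Assume* (H) *and that $u^*$ has bounded variation. The following are equivalent:*

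*(a) $\kappa\ge0$;*

*(b) $Q_{\rm aug}\ge0$ after adding any idle cost.*

*If $Q_{\rm hyb}>0$, they are also equivalent to:*

*(c) the reduction is exact after adding any idle cost.*

*Remark 3.3.* (i) Under (H), an arbitrarily small idle cost always restores exactness. Let

$$L_j(x,u):=\sum_e\chi_e(x)\big((\beta-\nu_e(u))^+\big)^2,$$

where the sum runs over the ends $e=(k,\iota)$ with $E_k=X_j$, and $\chi_e\ge0$ is smooth, positive at $z_e$ and supported close to $z_e$. This cost is idle by (TC), because the crossing points are distinct. Adding any positive multiple of it makes the margin at least $\beta$, and Theorem 3.1 applies.

(ii) We do not prove a converse in the presence of final state constraints.

### 3.5. A counterexample

In the example of [2, Section 3.4], the second subdynamics is $(u,((1-x_1)^+)^2)$ in the region $\{x_1>1\}$, and the margin is $-1$. If one uses the extension $(u,0)$ instead, the final value of the second coordinate is fixed, and the augmented solution becomes a global solution. Hence that failure depends on the extension. This also shows that a negative margin alone does not imply failure for the given cost.

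We now give a normal problem with zero margin for which exactness fails for every locally Lipschitz extension. In particular, Theorem 3.1 does not extend to nonnegative margins.

Take $n=3$, $T=2$, $\mathrm U=[0,1]$, $X_1=\{x_1<0\}$ and $X_2=\{x_1>0\}$. We minimize $x_3(2)$ subject to $x(0)=(-1,0,0)$, with

$$h_1(x,u)=(1,\ -u,\ ux_2^2),\qquad h_2(x,u)=\big(1-u+ux_2,\ u,\ u(x_1-\tfrac12x_2^2)\big).$$

**3.5.1. The control $u^*=0$ is optimal.** Since $\dot x_1=1$ in $X_1$, every admissible trajectory crosses at $t=1$ and never returns. With $\alpha:=\int_0^1u$, we have $x(1)=(0,-\alpha,\alpha^3/3)$. On $[1,2]$, the function $r:=x_1-x_2^2/2$ satisfies

$$\dot r=1-u\ge0,\qquad\dot x_3=r\,\dot x_2,\qquad\dot x_2\ge0.$$

While $x_2\le0$, the bound $r\ge-x_2^2/2$ shows that $x_3$ loses at most $\alpha^3/6$. If $x_2$ reaches $0$, then $r\ge0$ from that time on. Hence $x_3(2)\ge\alpha^3/6\ge0$, and $u^*=0$ gives a regular global solution with cost $0$.

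The costate is $(0,0,-1)$ on both arcs, and all controls are maximizing at the crossing point $0$. The normal velocities are $1$ and $1-u$, so $\kappa=0$.

**3.5.2. The reduction is not exact.** For small $\alpha>0$, take $\theta=(1,1)$ and $v_1\equiv\alpha$. Let $v_2=1$ on $[0,3\alpha+\sqrt\alpha]$ and $v_2=0$ afterwards.

With the polynomial extension, the second arc satisfies $x_1(s)=s^2/2-\alpha s\ge-\alpha^2/2$ on $[0,3\alpha]$. Along this curve, any locally Lipschitz extension differs from $h_2$ by $O(\alpha^2)$. By Gronwall's lemma, its trajectory satisfies, at $s=3\alpha$,

$$x_1=\tfrac32\alpha^2+O(\alpha^3),\quad x_2=2\alpha+O(\alpha^3),\quad r=-\tfrac12\alpha^2+O(\alpha^3),\quad x_3=O(\alpha^3).$$

Since $x_1$ and $x_2$ are then positive, the trajectory stays in $X_2$. Its final cost is $-\frac12\alpha^{5/2}+O(\alpha^3)<0$. These processes are admissible and converge to $w^*$ as $\alpha\to0$.

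## Appendix A. Proof of Theorem 3.1

By (2.1), it suffices to prove the second assertion. Let $i$ be an integer with $1/i\le\min\{\beta,\delta_0\}$. Set $b_k^i(s,\omega):=1$ if there is an end $e=(k,\iota)$ with $s\in W_e(1/i)$ and $\nu_e(\omega)<1/i$. Set $b_k^i(s,\omega):=0$ otherwise, and

$$B^i(w):=\sum_k\int_0^1b_k^i(s,v_k(s))\,ds.$$

Each $b_k^i(s,\cdot)$ is the indicator of a relatively open set, so $B^i$ is lower semicontinuous by Fatou's lemma. Where $b_k^i(s,v_k(s))=1$, (TC) gives $|\nu_e(v_k(s))-\nu_e(v_k^*(s))|\ge\beta$ a.e. Since $\nu_e$ is Lipschitz on $\mathrm U$, there is a constant $C_0$ such that

$$B^i(w)\le C_0\,\mathrm d(w,w^*).\tag{A.1}$$

**Step 1.** We claim that there is $r_i\in(0,1/i]$ such that, for any $a$, every $a$-admissible process with $B^i(w)=0$ and $\mathrm d(w,w^*)\le r_i$ is faithful.

For each end, choose an open ball around $z_e$ on which $E_k=\{\pi_e>0\}$ and

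$$|\langle\nabla F_e(x),f_k(x,\omega)\rangle-\nu_e(\omega)|\le\frac1{2i}\quad\text{for all }\omega\in\mathrm U.$$

Choose $0<\delta\le1/i$ such that $y_k^*(W_e(\delta))$ lies in this ball for every end. If $r_i$ is small, so does $y_k(W_e(\delta))$. Since $B^i(w)=0$, the function $F_e\circ y_k$ is then strictly increasing on $W_e(\delta)$. It vanishes at $\iota$, so $y_k(s)\in E_k$ on $W_e(\delta)\setminus\{\iota\}$.

Outside these intervals, $y_k^*$ stays in a compact subset of $E_k$. Decreasing $r_i$ proves the claim.

**Step 2.** Suppose that the assertion is false. For each $i$, it then fails for $M_i:=1+C_0i$ and $\rho_i:=r_i/(2M_i)$, at some pair $(a^i,w^i)$.

Consider the complete space of $a^i$-admissible processes $w$ with $\mathrm d(w,w^*)\le r_i$ and $\Phi(w)\le\Phi(w^i)$. Ekeland's principle gives an element $\bar w^i$ that minimizes $B^i+\frac1i\mathrm d(\cdot,\bar w^i)$ on it and satisfies $\mathrm d(\bar w^i,w^i)\le iB^i(w^i)$. By (A.1),

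$$\mathrm d(\bar w^i,w^*)\le M_i\,\mathrm d(w^i,w^*)\le r_i/2.$$

By the choice of $w^i$, the process $\bar w^i$ is not faithful. Step 1 gives $B^i(\bar w^i)>0$.

The ball constraint is inactive at $\bar w^i$. We apply Lemma 2.1 with $A=[0,1]$, $\psi=0$, $\Gamma=(\Phi,G)$ and $\mathrm K=(-\infty,\Phi(w^i)]\times\Sigma_{a^i}$. It yields $\lambda_i$, $\zeta_i=(p_i^0,\Xi_i)$ and $q^i$. Along a subsequence,

$$(\lambda_i,p_i^0,\Xi_i)\to(\lambda,p^0,\Xi),\qquad\lambda+|(p^0,\Xi)|=1,\qquad\lambda,p^0\ge0.$$

Since $a^i\to0$ and the normal cone has a closed graph, $\Xi\in\mathrm N_\Sigma[G(w^*)]$. Since $b_k^i=0$ on $(1/i,1-1/i)$, Lemma 2.2 applies. Thus $q^i\to q$ uniformly, where $q$ is zero or a multiplier. In both cases, $\omega_e^*$ maximizes $\langle q_k(\iota),f_k(z_e,\cdot)\rangle$ on $\mathrm U$ at every end.

**Step 3.** Since $B^i(\bar w^i)>0$, there are an end $e=(k,\iota)$ and a time $s_i\in W_e(1/i)$ at which (2.4) holds and $\nu_e(\bar v_k^i(s_i))<1/i$. Along a subsequence, $e$ is constant and $\bar v_k^i(s_i)\to\bar\omega\in\mathrm U$, with $\nu_e(\bar\omega)\le0$.

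We have $b_k^i(s_i,\bar v_k^i(s_i))=1$ and $b_k^i(s_i,\omega_e^*)=0$. Taking $\omega=\omega_e^*$ in (2.4) and passing to the limit, we get

$$0\le\theta_k^*\langle q_k(\iota),f_k(z_e,\omega_e^*)-f_k(z_e,\bar\omega)\rangle\le-\lambda.$$

Hence $\lambda=0$. It follows that $(p^0,\Xi)\neq0$, so $q$ is a multiplier, and that $\bar\omega\in\mathrm U_e(q)$. This multiplier is critical, a contradiction. □

## Appendix B. Proof of Theorem 3.2

**B.1. Restoring the constraints.** As in [2], we use variations that leave the control unchanged near the ends.

**Lemma B.1.** *If all multipliers are normal, there exist $\delta_1,r,M>0$ with the following property. For every process $w$ with $\mathrm d(w,w^*)\le r$, there is an admissible process $\bar w$ such that $\bar v=v$ outside $[\delta_1,1-\delta_1]$ and $\mathrm d(\bar w,w)\le M\operatorname{dist}(G(w),\Sigma)$.*

*Proof.* Let $\psi:=\operatorname{dist}(G(\cdot),\Sigma)$. Suppose that, for all large $i$, the statement fails for $(\delta_1,r,M)=(1/i,1/i^2,i)$ at some $w^i$.

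Apply Ekeland's principle to $\psi$, with $\varepsilon=1/i$, among the processes whose control equals $v^i$ outside $[1/i,1-1/i]$. It gives $\bar w^i$ with $\mathrm d(\bar w^i,w^i)\le i\psi(w^i)=O(1/i)$, and necessarily $\psi(\bar w^i)>0$. So $\psi$ is $\mathrm C^1$ near $\bar w^i$, with gradient $\nabla G(\bar w^i)\Xi_i$, where $\Xi_i$ is a unit normal to $\Sigma$ at the projection of $G(\bar w^i)$.

Lemma 2.1 applies with $b=0$ and no constraint, hence with $\lambda=1$. Along a subsequence, Lemma 2.2 then yields a multiplier with $p^0=0$, a contradiction. □

**B.2. Rearranging the control.** For each end, choose an open ball $\mathcal B_e$ around $z_e$ on which $E_k=\{\pi_e>0\}$ and

$$|\langle\nabla F_e(x),f_k(x',\omega)\rangle-\nu_e(\omega)|\le\beta/2\qquad(x,x'\in\mathcal B_e,\ \omega\in\mathrm U).$$

Fix $0<\delta<\min\{\delta_0,\delta_1\}$ such that $y_k^*(W_e(\delta))\subset\mathcal B_e$ for all ends, and let $\gamma:=\frac\beta4\min_k\theta_k^*$.

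Consider a sequence of admissible processes $w$ with $0<\eta:=\mathrm d(w,w^*)\to0$. We omit the index, and all statements hold far enough in the sequence. Define the depth

$$D:=\max\Big\{\eta^2,\ \max_e\max_{s\in W_e(\delta)}\big(-\pi_e(y_k(s))\big)\Big\}.$$

Since $\pi_e(y_k^*)\ge0$ on $W_e(\delta)$, we have $D=O(\eta)$. We construct faithful admissible processes $\bar w\to w^*$ such that

$$\Phi(\bar w)=\Phi(w)+O(\eta D).\tag{B.1}$$

We describe the construction at an end $(k,0)$ and drop the indices $k$ and $e$. An end $(k,1)$ reduces to this case by the change $(s,f,F)\mapsto(1-s,-f,-F)$, which preserves $\nu$. All curves below converge uniformly to $y^*$, so they lie in $\mathcal B$ on $[0,\delta]$.

Let $I(s):=\int_0^s\nu(v)$. By (TC),

$$I(s)\ge2\beta s-C\eta\quad\text{on }[0,\delta].\tag{B.2}$$

Let $s_0$ minimize $I(s)-\beta s$ on $[0,\delta]$. Comparing with $s=0$ gives $s_0=O(\eta)$. Also $I(s_0+t)-I(s_0)\ge\beta t$ for $0\le t\le\delta-s_0$. Hence, for any curves $x,x'$ in $\mathcal B$ and any $\vartheta\ge\theta^*/2$,

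$$\vartheta\int_{s_0}^{s_0+t}\langle\nabla F(x(r)),f(x'(r),v(r))\rangle\,dr\ge\gamma t.\tag{B.3}$$

Set $\alpha:=2D/\gamma=O(\eta)$. We move the block $[s_0,s_0+\alpha]$ to the front. Precisely, let $R(s):=s_0+s$ on $[0,\alpha)$, $R(s):=s-\alpha$ on $[\alpha,\alpha+s_0)$ and $R(s):=s$ elsewhere. This map preserves the Lebesgue measure. Put

$$\hat v:=v\circ R,\qquad\hat y(s):=y(0)+\int_0^s\dot y(R(r))\,dr.$$

Then $\hat y=y$ at $0$ and beyond $\alpha+s_0$, while

$$\hat y(s)=y(s-\alpha)+y(s_0+\alpha)-y(s_0)\quad\text{on }[\alpha,\alpha+s_0].$$

On this interval, apply the mean value theorem to $F$ and (B.3) with constant $x$. Beyond it, apply (B.3) with $x=x'=y$. In both cases we obtain

$$F(\hat y(s))\ge-D+\gamma\alpha=D\qquad\text{for all }s\in[\alpha,\delta].\tag{B.4}$$

The difference $\hat y-y\circ R$ is $O(s_0)$ on $[0,\alpha)$, is $O(\alpha)$ on $[\alpha,\alpha+s_0)$ and is zero elsewhere. Therefore

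$$\|\dot{\hat y}-\theta f(\hat y,\hat v)\|_{\mathrm L^1}=O(\alpha s_0)=O(\eta D).$$

Perform this operation at all ends. The resulting $\hat y$ agrees with $y$ at $0$ and $1$, and $\|\hat v-v\|_{\mathrm L^1}=O(\eta)$. Let $\tilde w$ be the process generated by $(y(0),\hat v,\theta)$. Gronwall's lemma gives $\|\tilde y-\hat y\|_{\mathrm C}=O(\eta D)$, so $\operatorname{dist}(G(\tilde w),\Sigma)=O(\eta D)$. Lemma B.1 provides an admissible $\bar w$ with $\mathrm d(\bar w,\tilde w)=O(\eta D)$ and $\bar v=\hat v$ on each $W_e(\delta)$. This proves (B.1).

It remains to check that $\bar w$ is faithful.

- On $(0,\alpha]$, admissibility gives $F(\bar y(0))=0$, and (B.3) gives $F(\bar y(s))\ge\gamma s>0$.
- On $[\alpha,\delta]$, (B.4) gives $F(\bar y(s))\ge D-O(\eta D)>0$.
- Outside the intervals $W_e(\delta)$, uniform convergence to $y^*$ suffices.

Now (2.1), (B.1) and $D=O(\eta)$ imply that $Q_{\rm aug}>-\infty$.

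**B.3. A nonnegative margin makes the depth negligible.** Let $\kappa(q)\ge0$, and assume that $\Phi(w)\le\Phi(w^*)+o(\eta)$ along the sequence. We prove that $D=o(\eta)$.

Let $\Delta_k(s,\omega):=c-\langle q_k(s),f_k(y_k^*(s),\omega)\rangle\ge0$. Differentiating $\langle q_k,y_k-y_k^*\rangle$ and using (M1) and (M4), we find

$$\big[\langle q_k,y_k-y_k^*\rangle\big]_0^1=c(\theta_k-\theta_k^*)-\theta_k^*\int_0^1\Delta_k(s,v_k)\,ds+o(\eta).$$

Sum over $k$. The duration terms cancel. The jumps (M3) contribute $o(\eta)$, because $F_k$ vanishes at both $y_k(1)$ and $y_k^*(1)$. By (M2), and since $\xi$ is normal to $\mathrm S$,

$$\sum_k\theta_k^*\int_0^1\Delta_k(s,v_k)\,ds\le p^0\big(\Phi(w)-\Phi(w^*)\big)+o(\eta)\le o(\eta).$$

Fix $\varepsilon>0$ and an end, reduced as above to the form $(k,0)$. The compact set $\{\omega\in\mathrm U:\nu(\omega)\le-\varepsilon\}$ does not meet $\mathrm U_e(q)$. So $\Delta_k$ has a positive lower bound on it for $s$ in a fixed neighborhood of $0$. In that neighborhood, the times at which $\nu(v(s))\le-\varepsilon$ therefore have measure $o(\eta)$.

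By (B.2), $F(y(s))\ge\theta(\frac32\beta s-C\eta)$ on $[0,\delta]$. Thus $F(y(s))$ can be negative only for $s\le C\eta/\beta$. On that interval, $\frac{d}{ds}F(y)=\theta\nu(v)+o(1)$ uniformly. Hence $F(y(s))\ge-C'\varepsilon\eta-o(\eta)$, with $C'$ independent of $\varepsilon$. This proves that $D=o(\eta)$.

**B.4. Conclusion.** If $Q_{\rm aug}=+\infty$, there is nothing to prove. Otherwise take a sequence realizing $Q_{\rm aug}$. Section B.3 applies to it, so $\Phi(\bar w)=\Phi(w)+o(\eta^2)$. With (2.1), this gives Item (i).

If $u^*$ has one-sided limits at the crossing times, then $\|v^*\circ R-v^*\|_{\mathrm L^1}=o(\alpha+s_0)=o(\eta)$ at each end. Since $R$ preserves the measure, $\mathrm d(\tilde w,w^*)=\eta+o(\eta)$. Hence $\mathrm d(\bar w,w^*)=\eta+o(\eta)$, and $Q_{\rm hyb}\le Q_{\rm aug}$. This gives Item (ii). □

## Appendix C. Proof of Theorem 3.3

Choose an end $\bar e=(\bar k,\bar\iota)$ and a control $\bar\omega\in\mathrm U_{\bar e}(q)$ with $\nu_{\bar e}(\bar\omega)=\kappa<0$. Let $u_k^*(t):=u^*(\tau_{k-1}^*+t)$ on $[0,\theta_k^*]$, prolonged by the constant $\omega^*_{(k,1)}$ for $t>\theta_k^*$.

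**C.1. A family of admissible processes.** For small $\alpha>0$, we build the arcs successively, starting from $a_1:=x^*(0)$. Given $a_k=y_k^*(0)+O(\alpha)$, follow $f_k$ from $a_k$ with:

1. the control $\bar\omega$ for a time $\alpha$, if $\bar e=(k,0)$;
2. then the control $u_k^*$ on $[0,t]$, reaching a point $Z_k(t)$;
3. then the control $\bar\omega$ for a time $\alpha$, if $\bar e=(k,1)$.

Let $P_k(t)$ be the final point. For $k<N$, the function $F_k\circ P_k$ is $O(\alpha)$ at $\theta_k^*$. By (TC) and (2.2), its derivative is at least $\beta$ a.e. in a fixed neighborhood of $\theta_k^*$. It therefore vanishes at some $t_k=\theta_k^*+O(\alpha)$. For $k=N$, set $t_N:=T-\alpha-\sum_{k<N}t_k=\theta_N^*+O(\alpha)$. In all cases let $a_{k+1}:=P_k(t_k)$.

After rescaling, these arcs form an admissible process $w^\alpha$, with durations $\theta_k^\alpha$. Outside a set of measure $O(\alpha)$, the control $v_k^\alpha$ is $v_k^*$ composed with an affine map that is $O(\alpha)$-close to the identity. Hence $\mathrm d(w^\alpha,w^*)\to0$, and $\mathrm d(w^\alpha,w^*)=O(\alpha)$ if $u^*$ has bounded variation.

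**C.2. The original cost changes by $O(\alpha^2)$.** Since $f_k$ is $\mathrm C^2$, the adjoint equation gives

$$\langle q_k(1),Z_k(\theta_k^*)-y_k^*(1)\rangle=\langle q_k(0),Z_k(0)-y_k^*(0)\rangle+O(\alpha^2).$$

Between the times $\theta_k^*$ and $t_k$, we have $\langle q_k(1),\dot Z_k\rangle=c+O(\alpha)$ by (M4) and (2.2). On the inserted piece, the velocity paired with $q_{\bar k}(\bar\iota)$ is also $c+O(\alpha)$, because $\bar\omega$ is maximizing. Therefore

$$\langle q_k(1),a_{k+1}-y_k^*(1)\rangle-\langle q_k(0),a_k-y_k^*(0)\rangle=c(\theta_k^\alpha-\theta_k^*)+O(\alpha^2).$$

Sum over $k$. The duration terms cancel. The jumps contribute $O(\alpha^2)$, since $F_k$ is $\mathrm C^2$ and vanishes at $a_{k+1}$ and $y_k^*(1)$. As $-q_N(1)$ is the gradient of $\phi$ with respect to the final state, there is a constant $C_1$ such that

$$|\Phi(w^\alpha)-\Phi(w^*)|\le C_1\alpha^2.$$

**C.3. The idle cost.** Let $\mathcal B$ be a small ball centered at $z_{\bar e}$. Let $\chi\ge0$ be smooth, equal to $1$ near $(z_{\bar e},\bar\omega)$ and supported in $\mathcal B\times\{\nu_{\bar e}<0\}$. For the region $E_{\bar k}$, take

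$$L(x,u):=\mu\,\chi(x,u)\,\pi_{\bar e}(x),\qquad\mu:=2(C_1+1)/|\kappa|,$$

and take $0$ for the other regions. This function is nonnegative on $E_{\bar k}\times\mathrm U$.

The crossing points are distinct. So, if $\mathcal B$ is small, the arcs of $x^*$ lying in $E_{\bar k}$ meet the ball of double radius only on the arc $\bar k$, at times in $W_{\bar e}(\delta_0)$. There $\nu_{\bar e}(v^*_{\bar k})>0$ a.e. Hence the cost is idle. For the same reason, and by (2.2), it vanishes along $w^\alpha$ outside the inserted piece.

On that piece, $\chi=1$ and $\pi_{\bar e}=\kappa r+O(\alpha^2)$, where $r\in[0,\alpha]$ is the time distance to the end. The running cost thus contributes $\mu\kappa\alpha^2/2+O(\alpha^3)$. The total cost of $w^\alpha$ is at most

$$\Phi(w^*)-\alpha^2+O(\alpha^3).\tag{C.1}$$

**C.4. Independence of the extension.** From now on, the running cost is a state coordinate. Let $(\tilde f_k)$ be any $\mathrm C^1$ extension of the resulting subdynamics $(f_k)$. The functions $\tilde f_k$ and $f_k$, and their derivatives in $x$, agree on $\overline{E_k}\times\mathrm U$. So $\tilde f_k-f_k=o(\operatorname{dist}(x,E_k))$, locally uniformly.

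By (TC), $\pi_e(y_k^*(s))$ is bounded below by a positive multiple of $|s-\iota|$ near each end. Also $\|y^\alpha-y^*\|_{\mathrm C}=O(\alpha)$. Hence each arc of $w^\alpha$ leaves its region for a time $O(\alpha)$ only, and by a distance $O(\alpha)$. It therefore solves the equation with $\tilde f_k$ up to an error $o(\alpha^2)$ in $\mathrm L^1$.

Repeat the construction of Section C.1 with $\tilde f_k$, which requires only $\mathrm C^1$ regularity. If $\tilde a_k=a_k+o(\alpha^2)$, Gronwall's lemma gives $\tilde P_k(t_k)=P_k(t_k)+o(\alpha^2)$. The slope bound $\beta$, or the definition of $t_N$ when $k=N$, gives $\tilde t_k=t_k+o(\alpha^2)$. Thus $\tilde a_{k+1}=a_{k+1}+o(\alpha^2)$.

By induction and (C.1), the new admissible processes have total cost at most $\Phi(w^*)-\alpha^2+o(\alpha^2)$. They converge to $w^*$, at rate $O(\alpha)$ when $u^*$ has bounded variation. Both assertions follow. □
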